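\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[ruled,vlined,algo2e]{algorithm2e}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
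\newcommand{\ip}[2]{\langle #1,#2\rangle}
\SetKwInput{KwIn}{Input}
\SetKwInput{KwOut}{Output}
\DontPrintSemicolon

\title{Differentially Private Synthetic Data for Every Kernel\\ via Multiscale Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error of private synthetic data in maximum mean discrepancy for every continuous kernel on a compact domain, under zero-concentrated differential privacy. The rate is governed by how well the kernel features can be approximated by a few translates of one low-dimensional subspace. Our upper and lower bounds differ by a factor polylogarithmic in the inverse error, with no dependence on the dimension or the size of the domain. The upper bound uses a single Gaussian release of public moments, and on a finite domain these moments can be found in polynomial time. For linear queries with average error, this settles up to such factors the instance-optimality problem left open by B{\l}asiok, Bun, Nikolov, and Steinke \cite{bbns}. The lower bound rests on a new estimate of the information needed to describe a sum of independent random vectors. As an application, we obtain Mat\'ern rates that hold uniformly in the dimension.
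\end{abstract}

\noindent\textbf{Keywords:} differential privacy, synthetic data, maximum mean discrepancy, linear queries, instance optimality

\section{Introduction}\label{sec:intro}

Differential privacy (DP) limits what a published statistic can reveal about any one record \cite{dwork2014}. A private synthetic dataset is a flexible form of publication, because it can be analyzed repeatedly at no further privacy cost. Its attainable accuracy depends on the queries it must preserve. This paper determines that dependence when the queries form the unit ball of a reproducing kernel Hilbert space (RKHS).

\subsection{Private synthetic data and kernel queries}

Let $\Omega$ be a compact metric space, such as a cube or a finite set. Let $K$ be a continuous positive definite kernel on $\Omega$, with RKHS $\cH_K$ and feature map $\Phi(x)\coloneqq K(x,\cdot)$. Given an arbitrary database $X\in\Omega^n$, we want a private dataset $Y\in\Omega^m$ such that the empirical measures $p_X$ and $p_Y$ are close in maximum mean discrepancy (MMD) \cite{gretton2012}:
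\[
 \MMD_K(p,q)\coloneqq\norm{\mu_p-\mu_q}_{\cH_K},
 \qquad \mu_p\coloneqq\int\Phi\,dp.
\]
We use $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) \cite{dr2016,bs2016}. This notion covers the Gaussian mechanism, every pure-DP mechanism, and their adaptive compositions. The effective sample size is
\[
 N\coloneqq n\sqrt\rho.
\]

\paragraph{Kernel methods.}
Private synthesis through kernel means was developed in \cite{balog2018,harder2021}. Ding, He, and Zhu \cite{dhz} formulated generalized moment matching, in which one estimates public moments privately, fits a measure to them, and samples from it. For Gaussian, polynomial, Mat\'ern, and neural tangent kernels, they obtained the minimax exponents under $(\eps,\delta)$-DP. Those results concern fixed dimension, and the moments are designed for each family. For a general kernel they give a Nystr\"om upper bound and an Assouad lower bound, which need not match.

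\paragraph{Linear queries.}
A finite workload $\mathcal Q$ of functions $\Omega\to[0,1]$ defines the kernel
\begin{equation}\label{eq:workload}
 K_{\mathcal Q}(x,y)\coloneqq\frac1{|\mathcal Q|}\sum_{f\in\mathcal Q}f(x)f(y),
\end{equation}
whose MMD is the root mean squared error over the workload. The search for mechanisms that are nearly optimal on every workload began with \cite{ht2010}. For very large $n$, correlated Gaussian noise is nearly optimal \cite{ntz,enu2020}. For general $n$, the guarantees of \cite{ntz,nikolov2015} lose a power of $\log|\Omega|$, which is a power of the dimension when $\Omega=\{0,1\}^d$. Fingerprinting arguments recover this factor for particular workloads, including marginals and random queries \cite{buv2014,lt2025}.

B{\l}asiok, Bun, Nikolov, and Steinke \cite{bbns} removed the dependence on $|\Omega|$ for every workload under zCDP. At error $\alpha$, however, their sample size can exceed their lower bound by a factor $\widetilde O(1/\alpha)$. They left instance optimality with the correct dependence on $\alpha$ as an open problem \cite[Section~1.2.2]{bbns}.

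Both lines of work lead to the same question:
\emph{What is the minimax error for an arbitrary kernel in arbitrary dimension, and does moment matching always attain it?}

\subsection{Mixed widths and main results}

The answer involves a quantity that combines linear approximation with covering.

\begin{definition}[Mixed width]
For a bounded subset $S$ of a Hilbert space and real $r,h\ge0$, let
\[
 \omega_S(r,h)\coloneqq\inf_{V,F}\ \sup_{y\in S}\dist(y,V+F),
\]
where $V$ ranges over linear subspaces with $\dim V\le r$ and $F$ over nonempty sets with $|F|\le e^h$. Write $\omega_K\coloneqq\omega_{\Phi(\Omega)}$.
\end{definition}

Thus $\omega_S(r,0)$ is an affine Kolmogorov width and $\omega_S(0,h)$ is an entropy number. Let $\Delta\coloneqq\diam\Phi(\Omega)$, which we assume to be positive. Define
\begin{equation}\label{eq:psi}
 \Psi\coloneqq\max_{r\in\mathbb Z,\ 0\le r\le N^2}\frac{\sqrt{r+1}}{N}\;
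 \omega_K\!\left(r,\frac{r^2}{N^2}\right),
 \qquad
 \Lambda\coloneqq\log\left(e+\frac\Delta\Psi\right).
\end{equation}
For $N\ge1$ we have $\Delta/(2N)\le\Psi\le\sqrt2\Delta$, and hence $\Lambda\le\log(e+2N)$.

Our mechanism uses a finite public set $G\subset\Omega$ and, for $x\in G$, a public decomposition
\begin{equation}\label{eq:decomposition}
 \Phi(x)=\Phi(x_0)+\sum_{j=0}^{J-1}\bigl[(I-B_j)u_j(x)+v_j(x)\bigr]+u_J(x)
\end{equation}
in the space $E\coloneqq\operatorname{span}\Phi(G)$. The vectors $u_j(x)$ and $v_j(x)$ have norm at most $t_j\coloneqq2^{-j}\Delta$. The matrix $I-B_j$ has controlled Hilbert--Schmidt norm, and $v_j$ takes a controlled number of values. Section~\ref{sec:upper} specifies these objects.

\begin{algorithm2e}[H]
\caption{Multiscale moment matching}\label{alg}
\small
\KwIn{Database $X$; the public decomposition \eqref{eq:decomposition}; privacy level $\rho$; output size $m$.}
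1. Round each record to a point of $G$ that is nearest in feature distance. Let $\bar u_j,\bar v_j$ be the averages of $u_j,v_j$ over the rounded records.

2. With $\sigma\coloneqq2\sqrt J/N$ and independent standard Gaussian vectors $\xi_j,\xi_j'$ in $E$, release
\[
 \widehat u_j\coloneqq\bar u_j+\sigma t_j\xi_j,\qquad
 \widehat v_j\coloneqq\bar v_j+\sigma t_j\xi_j'\qquad(0\le j<J).
\]

3. Set $\widehat\mu\coloneqq\Phi(x_0)+\sum_{j<J}\bigl[(I-B_j)\widehat u_j+\Pi_{\conv v_j(G)}(\widehat v_j)\bigr]$.

4. By a fixed measurable rule, choose a probability measure $q$ on $G$ with $\mu_q=\Pi_{\conv\Phi(G)}(\widehat\mu)$.

\KwOut{Records $Y_1,\ldots,Y_m$ drawn independently from $q$.}
\end{algorithm2e}

\begin{theorem}[Minimax rate for every kernel]\label{thm:main}
There are absolute constants $c,C>0$ such that, for every $\Omega$ and $K$ as above, $0<\rho\le1$, and $N\ge1$, the minimax MMD error under $\rho$-zCDP satisfies
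\begin{equation}\label{eq:main}
 c\,\Lambda^{-2}\,\Psi\le\cR_K(n,\rho)\le C\,\Lambda^{5/4}\,\Psi.
\end{equation}
With suitable public inputs, Algorithm~\ref{alg} is $\rho$-zCDP and
\[
 \sup_X\E\MMD_K(p_X,p_Y)\le C\Lambda^{5/4}\Psi+\frac\Delta{\sqrt m}.
\]
\end{theorem}

The dimension and the cardinality of $\Omega$ do not enter the gap in \eqref{eq:main}. In particular, for every kernel, one Gaussian release of data-independent moments is nearly as accurate as any adaptive zCDP mechanism.

The terms of \eqref{eq:psi} with $r\lesssim N$ correspond to reconstruction attacks, and those with $r\asymp N^2$ to the packing bound of \cite{bbns}. Our main technical contribution is a lower bound for the range between them (Theorem~\ref{thm:sums}).

\paragraph{Computational cost.}
Suppose $\Omega$ is finite and its kernel matrix is given. A randomized procedure that does not see the data finds a decomposition giving the upper bound, without knowing $\Psi$. The whole mechanism then has arithmetic cost polynomial in $|\Omega|$, $n$, and $m$ (Appendix~\ref{app:cost}). This is the notion of efficiency used in \cite{ntz,bbns}.

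\paragraph{Utility rates.}
Table~\ref{tab} compares guarantees that apply to every workload. Algorithm~\ref{alg} is also $(\eps,\delta)$-DP for $\eps\le1$ when $\rho$ is a small multiple of $\eps^2/\log(e/\delta)$. The lower bound is specific to zCDP. For the identity kernel on a very large domain, $\Psi$ is of order one, while stable histograms give small error under $(\eps,\delta)$-DP \cite{vadhan2017}. We do not characterize the $(\eps,\delta)$-DP risk.

\begin{table}[t]
\centering\small
\caption{Loss relative to the optimum on an arbitrary workload, at average error $\alpha$. Sample-size comparisons allow a constant-factor change in $\alpha$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Privacy & Quantity compared & Loss\\
\midrule
Nikolov \cite{nikolov2015} & $(\eps,\delta)$-DP & Error & $O\bigl(\log n\,[\log(1/\delta)\log|\Omega|]^{1/4}\bigr)$\\
B{\l}asiok et al.\ \cite{bbns} & zCDP & Sample size & $\widetilde O(1/\alpha)$\\
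Corollary~\ref{cor:queries}(i) & zCDP & Error & $O\bigl(\log^{13/4}(e+1/\alpha)\bigr)$\\
Corollary~\ref{cor:queries}(ii) & zCDP & Sample size & $O\bigl(\log^{7}(e+1/\alpha)\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Earlier mechanisms and techniques.}
Algorithm~\ref{alg} follows the scheme of \cite{dhz}. Telescoping over nets comes from the chaining mechanism of \cite{bbns}. Treating one subspace linearly and denoising the rest by projection comes from \cite{ntz}. Here the two operations alternate, so each net is built after a linear part has been removed.

The lower bound uses the information bounds for zCDP of \cite{bs2016}. It also uses the polynomial filter from Pisier's estimate of the $K$-convexity constant \cite[Chapter~2]{pisier1989}. Its sequential coupling is a form of posterior matching, a scheme from feedback communication \cite{sf2011,mc2011}.

\section{Setup and notation}\label{sec:setup}

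\begin{definition}[Zero-concentrated differential privacy \cite{bs2016}]
A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\lambda(\mathcal M(X)\|\mathcal M(X'))\le\lambda\rho$ for all $\lambda>1$ and all $X,X'\in\Omega^n$ that differ in one row. Here $D_\lambda$ is the R\'enyi divergence.
\end{definition}

We use the following facts from \cite{bs2016}. Postprocessing preserves zCDP, and the parameters add under composition. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $s$ gives $s^2/(2\sigma^2)$-zCDP. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Finally, if $X$ and $X'$ differ in at most $b$ rows, then
\begin{equation}\label{eq:group}
 \KL\bigl(\mathcal M(X)\,\|\,\mathcal M(X')\bigr)\le\rho b^2.
\end{equation}

\paragraph{Notation.}
Unmarked norms are Hilbert norms, and $\norm Z_{L^2}\coloneqq(\E\norm Z^2)^{1/2}$. The operator and Hilbert--Schmidt norms are $\norm\cdot_\op$ and $\norm\cdot_\HS$. The nearest-point map onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. A channel is a Markov kernel, and $I(\cdot\,;\cdot)$ is mutual information in nats. Constants $c,C$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

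\paragraph{Minimax risk.}
Define
\[
 \cR_K(n,\rho)\coloneqq\inf_{\mathcal M:\ \rho\text{-zCDP}}\ \sup_{X\in\Omega^n}\E\MMD_K\bigl(p_X,\mathcal M(X)\bigr),
\]
where $\mathcal M$ returns a probability measure on $\Omega$. Our lower bound also covers mechanisms that return an arbitrary estimate of $\mu_{p_X}$ in $\cH_K$.

\section{Specifications and minimax rates}\label{sec:rates}

We first state the two results behind Theorem~\ref{thm:main} and then give two applications.

\subsection{Multiscale moments}\label{sec:upper}

Consider features of norm at most $t$. If they lie in a subspace of dimension $r$, Gaussian noise costs about $t\sqrt r/N$. If they take $e^h$ values, noise followed by projection costs about $t\,h^{1/4}/\sqrt N$. The two costs agree when $h=r^2/N^2$, which explains the pairing in \eqref{eq:psi}. The next theorem applies both estimates at every dyadic scale.

\begin{theorem}[Error of multiscale moment matching]\label{thm:upper}
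Let $a_1,a_2,\tau>0$, and suppose that
\begin{equation}\label{eq:profile}
 \omega_K\bigl((a_1/t)^2,(a_2/t)^4\bigr)<t\qquad\text{for all }t\ge\tau.
\end{equation}
There is a decomposition \eqref{eq:decomposition} with $J\lesssim\log(e+\Delta/\tau)$ for which Algorithm~\ref{alg} is $\rho$-zCDP and
\begin{equation}\label{eq:upper}
 \sup_X\bigl(\E\MMD_K(p_X,q)^2\bigr)^{1/2}
 \lesssim\tau+\frac{Ja_1}{N}+\frac{J^{5/4}a_2}{\sqrt N}.
\end{equation}
Sampling adds at most $\Delta/\sqrt m$.
\end{theorem}

For every $\psi\ge\Psi$, condition \eqref{eq:profile} holds with
\begin{equation}\label{eq:parameters}
 a_1=N\psi,\qquad a_2=\sqrt N\psi,\qquad\tau=\psi.
\end{equation}
Indeed, for $t\ge\psi$ the integer $r=\lfloor(N\psi/t)^2\rfloor$ is at most $N^2$. It satisfies $r^2/N^2\le(a_2/t)^4$ and $\omega_K(r,r^2/N^2)\le N\Psi/\sqrt{r+1}<t$. Taking $\psi=\Psi$ proves the upper bounds in Theorem~\ref{thm:main}.

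\subsection{Sums of independent features}

Suppose a database consists of $k$ independent blocks, each containing $b$ copies of one record. By \eqref{eq:group}, a private output carries at most $\rho b^2k$ nats about it. We therefore need to know how much information is required to approximate a sum of $k$ independent features.

If one feature requires $h$ nats, the sum need not require $kh$. For example, a sum of random unit vectors in $\R^h$ can be described to constant relative accuracy with $O(h)$ nats, whatever the number of summands. The next theorem shows that, up to logarithmic factors, low-dimensional linear structure is the only obstruction.

\begin{theorem}[Information in a sum]\label{thm:sums}
There is an absolute constant $c_0>0$ with the following property. Let $T=-T$ be a finite subset of the unit ball of a Euclidean space. Suppose $\omega_T(r,h)\ge1/3$, where $r\ge1$ is an integer and $h\ge1$. Put
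\[
 k\coloneqq\left\lceil\frac r{800h}\right\rceil,\qquad L\coloneqq\log\left(e+\frac rh\right).
\]
Then there is a symmetric distribution $P$ on $T$ such that, for $W=(W_1,\ldots,W_k)\sim P^{\otimes k}$ and every random vector $\widehat Z$,
\[
 I(W;\widehat Z)\le\frac{c_0kh}{L^2}
 \quad\Longrightarrow\quad
 \Bigl\|\widehat Z-\sum_{i=1}^kW_i\Bigr\|_{L^2}\ge\frac{c_0\sqrt k}{L}.
\]
\end{theorem}

The proof couples all the $W_i$ to one standard Gaussian vector $g$. They remain exactly independent, and each satisfies $\E\ip g{W_i}\gtrsim\sqrt h/L$. An accurate estimate of the sum inherits this correlation with $g$, so it must carry a large amount of information. Appendix~\ref{app:sums} gives the construction, and Appendix~\ref{app:lower} deduces the lower bound in \eqref{eq:main}.

\subsection{Linear queries}

For the kernel \eqref{eq:workload} we have $\Delta\le1$. The following corollary gives instance optimality both in error and in sample size. The second form is the one considered in \cite{bbns}.

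\begin{corollary}[Instance-optimal query release]\label{cor:queries}
Let $\mathcal Q$ be a workload on a finite set $\Omega$, let $0<\rho\le1$, and let $n\sqrt\rho\ge1$. Suppose some $\rho$-zCDP mechanism has expected root mean squared error at most $\alpha$ on all databases of size $n$. Put $\lambda\coloneqq\log(e+1/\alpha)$. Then the fitted measure of Algorithm~\ref{alg}, with public inputs computable in randomized polynomial time, has
\begin{enumerate}
\item[(i)] error at most $C\lambda^{13/4}\alpha$ on databases of size $n$;
\item[(ii)] error at most $C\alpha$ on databases of any size $n'\ge\lambda^7n$.
\end{enumerate}
Both bounds hold in $L^2$ over the randomness of the mechanism.
\end{corollary}

\subsection{Mat\'ern kernels in every dimension}

For fixed $d$, the Mat\'ern exponent is $\min\{1,\frac12+\frac\nu d\}$ \cite[Theorem~3.3]{dhz}. Theorem~\ref{thm:main} also determines the dependence on $d$. We use the normalization of \cite{dhz} with length scale $\sqrt d$, which is the order of a typical distance in the cube.

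\begin{corollary}[Mat\'ern rates uniform in dimension]\label{cor:matern}
Let $K$ be the Mat\'ern kernel on $[-1,1]^d$ with smoothness $\nu>0$ and length scale $\sqrt d$. For all $d\ge1$, $0<\rho\le1$, and $N\ge1$, the risk $\cR_K(n,\rho)$ lies within a factor $C_\nu[\log(eN)]^{C_\nu}$ of
\[
 \min\left\{1,\ d^{1/4}N^{-\min\{1,\,\frac12+\frac\nu d\}}\right\}.
\]
The constant $C_\nu$ depends only on $\nu$.
\end{corollary}

When $N=d$, the rate is $d^{-1/4}$ up to logarithms, whereas the reconstruction and packing bounds give only about $d^{-1/2}$.

\begin{remark}[The two parameters must be combined]\label{rem:two}
Let $N$ be a large integer. Let $S_1$ consist of an $N$-dimensional unit ball and $N^2$ orthonormal vectors orthogonal to it. Let $S_2$ be a union of $N$ mutually orthogonal $N$-dimensional unit balls. Both sets span $\Theta(N^2)$ dimensions and have Kolmogorov widths of order one up to dimension $N^2/2$. Both have metric entropy of order $N\log(1/t)$ at each scale $t\le1/2$. Nevertheless, for the linear kernel, $\Psi\lesssim N^{-1/2}(\log N)^{1/4}$ on $S_1$ and $\Psi\gtrsim N^{-1/4}$ on $S_2$.
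\end{remark}

\appendix

\paragraph{Organization of the appendices.}
Appendix~\ref{app:tools} collects the Gaussian inequalities that we use. Appendix~\ref{app:upper} constructs the moments, proves Theorem~\ref{thm:upper}, and bounds the running time. Appendix~\ref{app:sums} proves Theorem~\ref{thm:sums}, and Appendix~\ref{app:lower} completes the proof of Theorem~\ref{thm:main}. Appendix~\ref{app:applications} treats the applications.

\section{Gaussian and information inequalities}\label{app:tools}

Let $\gamma$ be the standard Gaussian measure on a Euclidean space, and let $g\sim\gamma$. Standard properties of mutual information, including the inequalities of Pinsker and Fano, can be found in \cite{cover2006}.

\paragraph{Gaussian maxima.}
If a finite set $T$ lies in the ball of radius $t$, then
\begin{equation}\label{eq:max}
 \E\max_{y\in T}\ip gy\le t\sqrt{2\log|T|}.
\end{equation}
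If its points are pairwise at distance at least $s$, Sudakov's inequality \cite[Theorem~3.18]{lt1991} gives, with an absolute constant $c_S>0$,
\begin{equation}\label{eq:sudakov}
 \E\max_{y\in T}\ip gy\ge c_Ss\sqrt{\log|T|}.
\end{equation}

\paragraph{Transportation.}
By Talagrand's inequality \cite{talagrand1996}, every probability measure $\nu$ admits a coupling of $z\sim\nu$ and $z'\sim\gamma$ with
\begin{equation}\label{eq:T2}
 \E\norm{z-z'}^2\le2\KL(\nu\|\gamma).
\end{equation}
In particular, the mean of $\nu$ has squared norm at most $2\KL(\nu\|\gamma)$. Applying this to the conditional laws of $g$ given a random variable $U$ yields $\E\norm{\E[g\mid U]}^2\le2I(g;U)$. Hence, as in \cite{rz2016}, every square-integrable vector-valued function $\varphi(U)$ satisfies
\begin{equation}\label{eq:correlation}
 \E\ip g{\varphi(U)}\le\sqrt{2I(g;U)}\;\norm{\varphi(U)}_{L^2}.
\end{equation}

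\paragraph{Hermite expansions.}
A vector-valued $f\in L^2(\gamma)$ has an orthogonal expansion $f=\sum_{j\ge0}f_j$ by Hermite degree. Its linear part is $f_1(z)=\E[f(g)g^\top]z$, and
\begin{equation}\label{eq:mehler}
 \E f\bigl(sz+\sqrt{1-s^2}\,g\bigr)=\sum_{j\ge0}s^jf_j(z)\qquad(|s|\le1).
\end{equation}
The following standard lemma lets us isolate $f_1$, as in \cite[Chapter~2]{pisier1989}.

\begin{lemma}[Polynomial filter]\label{lem:filter}
For each integer $\ell\ge1$ there is a signed measure $\kappa$ on $[-\frac12,\frac12]$ with total variation $\norm\kappa\le2\ell$ such that $\int s\,d\kappa=1$ and $|\int s^j\,d\kappa|\le\ell2^{-\ell}$ for every integer $j\ge0$ other than $1$.
\end{lemma}

\begin{proof}
Bernstein's inequality gives $|p'(0)|\le2\ell\max_{|s|\le1/2}|p(s)|$ for polynomials of degree at most $\ell$. By the Hahn--Banach and Riesz theorems, some $\kappa$ with $\norm\kappa\le2\ell$ satisfies $\int p\,d\kappa=p'(0)$ for all these polynomials. This handles $j\le\ell$. For $j>\ell$, we have $|\int s^j\,d\kappa|\le2\ell2^{-j}\le\ell2^{-\ell}$.
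\end{proof}

\section{Proofs for multiscale moment matching}\label{app:upper}

\subsection{One refinement step}

The existence claim in the next lemma is immediate if $B$ is taken to be an orthogonal projection. Allowing general contractions makes the search efficient.

\begin{lemma}[Refinement]\label{lem:refine}
There are absolute constants $0<c_1<1<C_1$ with the following property. Let $T$ be a finite subset of the ball of radius $t$ in $\R^D$, with $\omega_T(r,h)<c_1t$. A randomized procedure finds a matrix $B$ with
\begin{equation}\label{eq:B}
 \norm B_\op\le1,\qquad\norm{I-B}_\HS^2\le r,
\end{equation}
and a partition of $T$ into at most $e^{C_1h}$ parts whose images under $B$ have diameter at most $t/2$. It makes $O(D^2)$ updates in expectation, each of polynomial cost in $D$ and $|T|$.
\end{lemma}

\begin{proof}
Choose $V,F$ witnessing $\omega_T(r,h)<c_1t$, and let $B_*$ be the orthogonal projection onto $V^\perp$. This matrix satisfies \eqref{eq:B}. The set $B_*T$ is covered by at most $e^h$ balls of radius $c_1t$ with centers of norm at most $2t$. The procedure does not know $B_*$.

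Start with $B=I$. Greedily choose a maximal $T'\subset T$ whose images under $B$ are pairwise more than $t/4$ apart. If $|T'|\le e^{C_1h}$, assign each $y\in T$ to a point $y'\in T'$ with $\norm{B(y-y')}\le t/4$, and stop.

Otherwise, $H\coloneqq\log|T'|\ge\max\{C_1h,\log2\}$. By \eqref{eq:sudakov} and \eqref{eq:max},
\[
 \E\max_{y\in T'}\ip g{By}\ge\frac{c_S}4t\sqrt H,\qquad
 \E\max_{y\in T'}\ip g{B_*y}\le2t\sqrt{2h}+c_1t\sqrt{2H}\le\frac{c_S}8t\sqrt H,
\]
provided $c_1$ is small and $C_1$ is large. Draw a fresh $g$, and let $y\in T'$ maximize $\ip g{By}$. Then $\E\ip g{(B-B_*)y}\ge c_2t$ for an absolute $c_2>0$. Set
\[
 B'\coloneqq B-\frac{c_2}{Dt}\,gy^\top.
\]
Since $\E\norm{gy^\top}_\HS^2\le Dt^2$, expanding the square gives
\[
 \E\bigl[\norm{B'-B_*}_\HS^2\bigm|B\bigr]\le\norm{B-B_*}_\HS^2-c_2^2/D.
\]

Next truncate the singular values of $B'$ at one, and then project onto the Hilbert--Schmidt ball of radius $\sqrt r$ around $I$. Both operations are nearest-point maps onto convex sets containing $B_*$, so neither increases the distance to $B_*$. The second moves along a segment toward $I$ and thus preserves the operator-norm bound. The result satisfies \eqref{eq:B}. Take it as the new $B$ and repeat.

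The squared distance to $B_*$ is nonnegative and is initially at most $D$. The expected number of updates is therefore at most $D^2/c_2^2$.
\end{proof}

\subsection{Construction of the moments and error bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose a finite $G\subset\Omega$ such that every feature is within distance $\tau$ of $\Phi(G)$. Put $s_j\coloneqq c_1t_j/2$, and let $J\ge0$ be the least integer with $s_J<\tau$. Then $J\lesssim\log(e+\Delta/\tau)$ and $t_J\lesssim\tau$.

\smallskip\noindent\textit{The decomposition.}
We construct linear contractions $A_j$ of $E$ and nested partitions $\mathcal P_j$ of $G$. Each cell has a fixed representative, and $\pi_jx$ denotes the representative of the cell containing $x$. We maintain
\[
 u_j(x)\coloneqq A_j\bigl(\Phi(x)-\Phi(\pi_jx)\bigr),\qquad\norm{u_j(x)}\le t_j.
\]
Initially $A_0=I$ and $\mathcal P_0=\{G\}$, with representative $x_0$.

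Let $j<J$, and take $V,F$ witnessing \eqref{eq:profile} at $t=s_j$. After orthogonal projection we may assume that they lie in $E$. Every $u_j(x)$ is at distance less than $2s_j=c_1t_j$ from $A_jV+A_j(F-F)$. Thus Lemma~\ref{lem:refine} applies to $T=u_j(G)$ with
\[
 t=t_j,\qquad r=(a_1/s_j)^2,\qquad h=2(a_2/s_j)^4.
\]
Let $B_j$ be the resulting matrix and put $A_{j+1}\coloneqq B_jA_j$. Obtain $\mathcal P_{j+1}$ by splitting each cell of $\mathcal P_j$ according to the part of $T$ that contains $u_j(x)$. Since $x$ and $\pi_{j+1}x$ lie in the same cell of $\mathcal P_j$,
\[
 u_{j+1}(x)=B_j\bigl(u_j(x)-u_j(\pi_{j+1}x)\bigr).
\]
This vector has norm at most $t_j/2=t_{j+1}$, as required.

Define $v_j(x)\coloneqq B_ju_j(\pi_{j+1}x)$. Then $\norm{v_j(x)}\le t_j$ and $u_j=(I-B_j)u_j+v_j+u_{j+1}$. Summing over $j$ gives \eqref{eq:decomposition}. Moreover,
\begin{equation}\label{eq:sizes}
 \norm{I-B_j}_\HS\lesssim\frac{a_1}{t_j},\qquad
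 \log|v_j(G)|\le\log|\mathcal P_{j+1}|\le\sum_{i\le j}2C_1\Bigl(\frac{a_2}{s_i}\Bigr)^4\lesssim\Bigl(\frac{a_2}{t_j}\Bigr)^4.
\end{equation}

\smallskip\noindent\textit{Privacy.}
If $J=0$, the output does not depend on the data. Otherwise, the vector $(\bar u_j/t_j,\bar v_j/t_j)_{j<J}$ has squared sensitivity at most $8J/n^2$. It receives isotropic noise of variance $\sigma^2=4J/N^2$, so Step~2 is $\rho$-zCDP. The remaining steps are postprocessing.

\smallskip\noindent\textit{Accuracy.}
By independence and \eqref{eq:sizes}, the linear terms contribute
\[
 \Bigl\|\sum_{j<J}\sigma t_j(I-B_j)\xi_j\Bigr\|_{L^2}\lesssim\sigma\sqrt J\,a_1\lesssim\frac{Ja_1}N.
\]
Let $\widetilde v_j\coloneqq\Pi_{\conv v_j(G)}(\widehat v_j)$. Since $\bar v_j\in\conv v_j(G)$, the optimality condition for the projection gives $\norm{\widetilde v_j-\bar v_j}^2\le\sigma t_j\ip{\xi_j'}{\widetilde v_j-\bar v_j}$. By \eqref{eq:max} and \eqref{eq:sizes},
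\[
 \E\norm{\widetilde v_j-\bar v_j}^2\le\sigma t_j^2\sqrt{2\log|v_j(G)|}\lesssim\sigma a_2^2.
\]
These $J$ terms contribute $O(J\sqrt\sigma\,a_2)=O(J^{5/4}a_2/\sqrt N)$ in $L^2$. The omitted term $u_J$ contributes at most $t_J$.

The kernel mean of the rounded database lies in $\conv\Phi(G)$, so Step~4 does not increase the distance to it. Rounding costs at most $\tau$. This proves \eqref{eq:upper}. Finally, $\E[\norm{\mu_{p_Y}-\mu_q}^2\mid q]\le\Delta^2/m$ by independence of the synthetic records.
\end{proof}

\subsection{Computational cost}\label{app:cost}

For finite $\Omega$, take $G=\Omega$ and obtain coordinates for $E$ from the kernel matrix. Try the parameters \eqref{eq:parameters} for $\psi=2^i\Delta/(2N)\le3\Delta$, $i\ge0$, in increasing order. Stop each call of Lemma~\ref{lem:refine} after twice its bound on the expected number of updates, and restart it at most $C\log(eN)$ times. Keep the first $\psi$ for which all levels succeed. If there is none, return a fixed measure.

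One of the guesses lies in $[\Psi,2\Psi]$. By Markov's inequality and a union bound over the levels, it fails with probability at most $(2N)^{-2}$. This failure adds at most $\Delta/(2N)\le\Psi$ to the $L^2$ error.

The accuracy proof used only the stated properties of the outputs of Lemma~\ref{lem:refine}. Hence any successful $\psi\le2\Psi$ gives error $O(\psi\log^{5/4}(e+\Delta/\psi))=O(\Lambda^{5/4}\Psi)$. The search does not use the data. The projections in Steps~3 and~4 can be computed to accuracy $\Delta/(N(J+1))$ by polynomially many Frank--Wolfe iterations, as in \cite[Appendix~B]{dhz}.

\section{Proof of Theorem~\ref{thm:sums}}\label{app:sums}

Put $M\coloneqq\lfloor e^h\rfloor+1$, so that $h\le\log M\le2h$. Call a channel from the ambient space to $T$ \emph{admissible} if its output $W_0$ on input $g\sim\gamma$ satisfies $I(g;W_0)\le2h$. Mutual information is convex in the channel, so mixtures of admissible channels are admissible.

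Steps 1 and 2 produce an admissible channel whose output correlates well with its input but has a small conditional mean. The small conditional mean makes the correlation insensitive to perturbations of the input. Step 3 uses this to run the channel $k$ times against one Gaussian vector, and Step 4 derives the information bound.

\paragraph{Step 1: A channel with a small linear part.}
Let $\mathcal A\coloneqq\{A:\norm A_\HS\le\sqrt r/6\}$, and fix $A\in\mathcal A$. Its $(r+1)$-st singular value is at most $1/6$. Hence $AT$ lies within distance $1/6$ of a subspace of dimension at most $r$.

If $(I-A)T$ could be covered by $\lfloor e^h\rfloor$ balls of radius $1/7$, we would have $\omega_T(r,h)\le1/6+1/7<1/3$. So $T$ contains $M$ points whose images under $I-A$ are pairwise more than $1/7$ apart. Let $W_0$ be the one among them that maximizes $\ip g{(I-A)y}$. This channel has at most $M$ outputs and is therefore admissible. By \eqref{eq:sudakov}, its cross-covariance $\Theta\coloneqq\E[W_0g^\top]$ satisfies
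\[
 \tr\bigl((I-A)\Theta\bigr)=\E\ip g{(I-A)W_0}\ge c_S\sqrt h/7.
\]

The cross-covariances of admissible channels form a convex set, $\mathcal A$ is compact and convex, and $\tr((I-A)\Theta)$ is affine in each argument. The minimax theorem \cite{sion1958} lets us exchange the minimum over $A$ with the supremum over $\Theta$. We obtain a single admissible channel with
\[
 \tr\Theta-\frac{\sqrt r}6\norm\Theta_\HS=\min_{A\in\mathcal A}\tr\bigl((I-A)\Theta\bigr)\ge c_S\sqrt h/8.
\]
Mix this channel equally with the one obtained by negating both its input and its output. This preserves $\Theta$ and makes the output law $P$ symmetric. With $a\coloneqq\tr\Theta$, we have
\begin{equation}\label{eq:linearpart}
 a\ge c_S\sqrt h/8,\qquad\norm\Theta_\HS\le6a/\sqrt r.
\end{equation}

\paragraph{Step 2: Removing the nonlinear part.}
Let $f(z)$ be the mean output of this channel on input $z$. Then $\norm f_{L^2(\gamma)}\le1$ and $f_1(z)=\Theta z$. By \eqref{eq:linearpart}, there is an integer $1\le\ell\lesssim L$ with $\ell2^{-\ell}\le a/\sqrt r$. Take $\kappa$ from Lemma~\ref{lem:filter}.

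Define a new channel as follows. On input $z$, draw $s\sim|\kappa|/\norm\kappa$ and an independent $g'\sim\gamma$. Run the old channel on $sz+\sqrt{1-s^2}\,g'$, and multiply its output by the sign $(d\kappa/d|\kappa|)(s)$.

Suppose the input is standard Gaussian. For each fixed $s$, the output has law $P$, because $P$ is symmetric. For each fixed $s$, the channel is also admissible, by data processing. The new channel is thus admissible and has output law $P$. By \eqref{eq:mehler}, its mean output is
\[
 \bar f=\frac1{\norm\kappa}\sum_{j\ge0}\Bigl(\int s^j\,d\kappa\Bigr)f_j.
\]
Put $\beta\coloneqq a/\norm\kappa$. Orthogonality of the $f_j$, together with \eqref{eq:linearpart}, gives
\begin{equation}\label{eq:channel}
 \E\ip g{\bar f(g)}=\beta\gtrsim\frac{\sqrt h}L,\qquad
 \norm{\bar f}_{L^2(\gamma)}\le\frac{\norm\Theta_\HS+\ell2^{-\ell}}{\norm\kappa}\le\frac{7\beta}{\sqrt r}.
\end{equation}

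\paragraph{Step 3: Independent outputs from one Gaussian vector.}
Draw $g\sim\gamma$. We construct $W_1,\ldots,W_k$ in order. Suppose $W_{<i}\coloneqq(W_1,\ldots,W_{i-1})$ has been constructed and satisfies $I(g;W_{<i})\le2(i-1)h$.

For each value $w$ of $W_{<i}$, let $\nu_w$ be the conditional law of $g$, and fix a coupling of $\nu_w$ and $\gamma$ satisfying \eqref{eq:T2}. Given $g$ and $W_{<i}=w$, draw $g_i$ from the conditional law of the second coordinate of this coupling. Then $g_i\sim\gamma$ is independent of $W_{<i}$. Averaging \eqref{eq:T2} over $w$ gives
\begin{equation}\label{eq:shift}
 \E\norm{g-g_i}^2\le2I(g;W_{<i})\le4(k-1)h\le r/200.
\end{equation}

Let $W_i$ be the output of the channel from Step 2 on input $g_i$, using fresh randomness. It has law $P$ and is independent of $W_{<i}$. By data processing,
\[
 I(g;W_i\mid W_{<i})\le I(g_i;W_i\mid W_{<i})\le2h,
\]
so the chain rule continues the induction. By \eqref{eq:channel} and \eqref{eq:shift},
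\[
 \E\ip g{W_i}=\E\ip{g_i}{\bar f(g_i)}+\E\ip{g-g_i}{\bar f(g_i)}
 \ge\beta-\sqrt{\frac r{200}}\cdot\frac{7\beta}{\sqrt r}\ge\frac\beta2.
\]
Thus $W\sim P^{\otimes k}$ and, with $Z\coloneqq\sum_iW_i$,
\begin{equation}\label{eq:coupled}
 I(g;W)\le2kh,\qquad\E\ip gZ\ge k\beta/2,\qquad\norm Z_{L^2}\le\sqrt k.
\end{equation}
The last bound holds because the $W_i$ are independent and centered.

\paragraph{Step 4: The information bound.}
Given the joint law of $(W,\widehat Z)$, realize $\widehat Z$ so that it is conditionally independent of $g$ given $W$. Then $I(g;W,\widehat Z)=I(g;W)$ and $I(g;\widehat Z)\le I(W;\widehat Z)$.

We may assume $\norm{Z-\widehat Z}_{L^2}\le\sqrt k$, since otherwise the conclusion holds for every $c_0\le1$. Hence $\norm{\widehat Z}_{L^2}\le2\sqrt k$. Apply \eqref{eq:correlation} to $Z-\widehat Z$ and to $\widehat Z$, and use \eqref{eq:coupled}:
\[
 \frac{k\beta}2\le\E\ip g{Z-\widehat Z}+\E\ip g{\widehat Z}
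 \le2\sqrt{kh}\,\norm{Z-\widehat Z}_{L^2}+2\sqrt{2k\,I(W;\widehat Z)}.
\]
Since $\beta\gtrsim\sqrt h/L$, the last term is at most $k\beta/4$ when $I(W;\widehat Z)\le c_0kh/L^2$ and $c_0$ is small. In that case
\[
 \norm{Z-\widehat Z}_{L^2}\ge\frac{\beta\sqrt k}{8\sqrt h}\gtrsim\frac{\sqrt k}L.
\]
Decreasing $c_0$ if necessary completes the proof.\qed

\section{The minimax lower bound}\label{app:lower}

Fix a $\rho$-zCDP estimator $\widehat\mu$ of the kernel mean, and put $R\coloneqq\sup_X\E\norm{\widehat\mu-\mu_{p_X}}$. We must prove $R\gtrsim\Lambda^{-2}\Psi$, so we may assume $R<\infty$.

We may also assume that $\Omega$ is finite. Indeed, restricting to a finite $\zeta$-net in feature distance does not increase $R$. It changes each mixed width by at most $\zeta$ and the diameter by at most $2\zeta$, and we can let $\zeta\to0$. After projecting $\widehat\mu$ onto the span of the features, we are working in a Euclidean space.

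\subsection{A reconstruction bound}

The next lemma is a form of the spectral lower bounds in \cite{ntz,nikolov2015}. We include a direct proof.

\begin{lemma}\label{lem:reconstruction}
For every integer $1\le k\le N$, we have $R\ge\sqrt k\,\omega_K(k-1,0)/(28N)$.
\end{lemma}

\begin{proof}
Put $w\coloneqq\omega_K(k-1,0)$ and assume $w>0$. Fix $x_0$. Choose $x_1,\ldots,x_k$ successively so that $y_i\coloneqq\Phi(x_i)-\Phi(x_0)$ is at distance at least $w$ from the span of its predecessors. Gram--Schmidt gives orthonormal vectors $e_i$ with $\ip{e_i}{y_i}\ge w$.

Let $b\coloneqq\lfloor\rho^{-1/2}\rfloor$, so that $kb\le n$ and $b/n\ge1/(2N)$. Draw $\theta$ uniformly from $\{0,1\}^k$. Block $i$ of the database holds $b$ copies of $x_i$ if $\theta_i=1$. All other rows equal $x_0$. Thus
\[
 \mu_{p_X}=\Phi(x_0)+\frac bn\sum_i\theta_iy_i.
\]
Let $\theta_{-i}$ denote the bits other than $\theta_i$, and put $p_i\coloneqq\E[\theta_i\mid\widehat\mu,\theta_{-i}]$. Given $\theta_{-i}$, the two possible output laws have total variation distance at most $1/\sqrt2$, by \eqref{eq:group} and Pinsker's inequality. Therefore
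\[
 \E\,p_i(1-p_i)\ge\tfrac12\E\min\{p_i,1-p_i\}\ge\tfrac14(1-1/\sqrt2)\ge\tfrac1{14}.
\]
The vector $U\coloneqq\sum_i(\theta_i-p_i)e_i$ has norm at most $\sqrt k$. Moreover, $\theta_i-p_i$ has mean zero given $(\widehat\mu,\theta_{-i})$. It follows that
\[
 \sqrt k\,R\ge\E\ip U{\mu_{p_X}-\widehat\mu}
 =\frac bn\sum_i\ip{e_i}{y_i}\,\E\,p_i(1-p_i)\ge\frac{kw}{28N}.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Let $r$ attain the maximum in \eqref{eq:psi}, and put
\[
 h\coloneqq r^2/N^2\le r,\qquad w\coloneqq\omega_K(r,h),
\]
so that $\Psi=w\sqrt{r+1}/N$. Fix an absolute constant $0<c_3\le1/2$ with $10c_3^2\le c_0/18$.

First suppose $h<(\Lambda/c_3)^2$. Then $r+1\lesssim\Lambda N$. Lemma~\ref{lem:reconstruction} with $k=\min\{r+1,\lfloor N\rfloor\}$ gives $R\gtrsim\Lambda^{-1/2}\Psi$, which suffices. From now on assume $h\ge(\Lambda/c_3)^2$. In particular, $r\ge h\ge4$.

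\paragraph{Step 1: Reduction to one scale.}
Let $r'\coloneqq\lfloor r/2\rfloor$. Since $r$ is a maximizer and $r+1\le2(r'+1)$,
\[
 \omega_K(r',h/4)\le\omega_K(r',r'^2/N^2)\le\sqrt2\,w<3w/2.
\]
Take $V,F$ witnessing this bound, and let $B$ be the orthogonal projection onto $V^\perp$. Group the records according to a nearest translate of $V$ by a point of $F$. Let $\pi x$ be a fixed representative of the group containing $x$. Then
\[
 T\coloneqq\left\{\pm\frac{B(\Phi(x)-\Phi(\pi x))}{3w}:x\in\Omega\right\}
\]
is a symmetric subset of the unit ball.

We claim that $\omega_T(r',h/2)\ge1/3$. Otherwise, let $V',F'$ witness the opposite inequality. Every feature is then at distance less than $w$ from
\[
 (V+V')+\bigl(\Phi(\pi\Omega)+3wF'\bigr).
\]
This set is a union of at most $e^{3h/4}$ translates of a subspace of dimension at most $r$. That contradicts the definition of $w$.

Apply Theorem~\ref{thm:sums} to $T$ with parameters $(r',h/2)$, and let $P,k,L$ be as in that theorem. Since $r/h\ge1$ and $r/h=N^2/r\le2(\Delta/\Psi)^2$, we have
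\begin{equation}\label{eq:kL}
 \frac r{1200h}\le k\le\frac rh,\qquad L\le3\Lambda.
\end{equation}

\paragraph{Step 2: A second-moment guarantee.}
Run $\widehat\mu$ five times independently. For each output, consider the smallest ball centered at it that contains three of the five outputs. Let $\widetilde\mu$ be an output whose ball has least radius.

Let $s$ be the third smallest of the five errors. The chosen ball has radius at most $2s$, and it contains an output with error at most $s$. So $\widetilde\mu$ has error at most $3s$. Markov's inequality and independence give $\Prob(s>t)\le10(R/t)^3$. Hence $\widetilde\mu$ is $5\rho$-zCDP and satisfies $\norm{\widetilde\mu-\mu_{p_X}}_{L^2}\lesssim R$ for every $X$.

\paragraph{Step 3: The hard databases.}
Put $b\coloneqq\lfloor c_3\sqrt{h/\rho}/\Lambda\rfloor$. Then $b\ge1$, and \eqref{eq:kL} gives $kb\le r/\sqrt{h\rho}=n$.

For each $y\in T$, fix records $x^+(y)$ and $x^-(y)$ with $3wy=B(\Phi(x^+(y))-\Phi(x^-(y)))$. Draw $W\sim P^{\otimes k}$. Let $X^\pm$ contain $b$ copies of $x^\pm(W_i)$ in block $i$, and pad both databases with the same fixed record. Using independent runs, define
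\[
 \widehat Z\coloneqq\frac n{3wb}\,B\bigl(\widetilde\mu(X^+)-\widetilde\mu(X^-)\bigr).
\]
With the exact kernel means in place of their estimates, this expression would equal $\sum_iW_i$. Therefore
\begin{equation}\label{eq:accuracy}
 \Bigl\|\widehat Z-\sum_iW_i\Bigr\|_{L^2}\lesssim\frac{nR}{wb}.
\end{equation}

\paragraph{Step 4: Applying privacy.}
Changing one $W_i$ changes at most $b$ rows of each database. By \eqref{eq:group}, the two resulting laws of $\widehat Z$ have relative entropy at most $10\rho b^2$. Convexity of relative entropy gives $I(W_i;\widehat Z\mid W_{-i})\le10\rho b^2$. Since the $W_i$ are independent,
\[
 I(W;\widehat Z)=\sum_iI(W_i;\widehat Z\mid W_{<i})\le\sum_iI(W_i;\widehat Z\mid W_{-i})
 \le\frac{10c_3^2kh}{\Lambda^2}\le\frac{c_0k(h/2)}{L^2}.
\]
Theorem~\ref{thm:sums} now bounds the left side of \eqref{eq:accuracy} below by $c_0\sqrt k/L$. Together with \eqref{eq:kL}, this yields
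\[
 R\gtrsim\frac{wb\sqrt k}{n\Lambda}\gtrsim\frac{w\sqrt{kh}}{N\Lambda^2}
 \gtrsim\frac{w\sqrt r}{N\Lambda^2}\gtrsim\frac\Psi{\Lambda^2}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs for the applications}\label{app:applications}

\subsection{Linear queries}

\begin{proof}[Proof of Corollary~\ref{cor:queries}]
If $\Psi\ge\alpha$, then $\Lambda\le\lambda$. The lower bound in \eqref{eq:main} therefore gives, in all cases,
\[
 \Psi\le\psi\coloneqq C_2\lambda^2\alpha
\]
for an absolute constant $C_2\ge9$. Part (i) follows from Theorem~\ref{thm:upper} with the parameters \eqref{eq:parameters}.

For (ii), we also use the packing argument of \cite{bs2016,bbns}. Take a maximal set of $M$ records whose features are pairwise more than $8\alpha$ apart. Choose one uniformly at random, and give the assumed mechanism $n$ copies of it. By Markov's inequality, nearest-feature decoding recovers the record with probability at least $3/4$. By \eqref{eq:group}, the mutual information is at most $N^2$. Fano's inequality gives $\log M\le\frac43(N^2+\log2)\le3N^2$, and so
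\[
 \omega_K(0,3N^2)\le8\alpha.
\]

Consequently, \eqref{eq:profile} holds with $a_1=N\psi$, $a_2=2\sqrt N\psi$, and $\tau=9\alpha$. For $t\ge\psi$, this follows from \eqref{eq:parameters}. For $9\alpha\le t<\psi$, it follows from $(a_2/t)^4\ge16N^2$. Apply Theorem~\ref{thm:upper} with effective sample size $N'=n'\sqrt\rho\ge\lambda^7N$. The error is
\[
 \lesssim\alpha+\lambda\psi\,\frac N{N'}+\lambda^{5/4}\psi\sqrt{\frac N{N'}}\lesssim\alpha.
\]
In both parts the parameters are explicit, so Lemma~\ref{lem:refine} constructs the public inputs in expected polynomial time.
\end{proof}

\subsection{A lower bound for mixed widths}

\begin{lemma}\label{lem:width}
Let $S$ be a set of unit vectors, let $r\ge1$, and let $W$ be a random element of $S$ with
\[
 \norm{\E[W\otimes W]}_\op\le\frac1{16r},\qquad
 \sup_{y\in S}\Prob\bigl(\ip Wy\ge\tfrac12\bigr)\le\frac{e^{-h}}2.
\]
Then $\omega_S(r,h)\ge1/4$.
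\end{lemma}

\begin{proof}
Suppose $S$ lies within distance $t$ of $V+F$, where $\dim V\le r$ and $|F|\le e^h$. Partition $S$ according to a nearest translate. Given $W$, draw $W'$ from the law of $W$ conditioned on the cell containing $W$. Then $W'$ has the same law as $W$.

Each cell contributes at most $e^{-h}/2$ to $\Prob(\ip W{W'}\ge1/2)$. Hence $\E\norm{W-W'}^2\ge1/2$. The component of $W-W'$ in $V$ has expected squared norm at most $4r/(16r)=1/4$. The orthogonal component has norm at most $2t$. Thus $4t^2\ge1/4$.
\end{proof}

\begin{proof}[Proof of the bounds in Remark~\ref{rem:two}]
We have $\omega_{S_1}(r,h)=0$ once $r\ge N$ and $h\ge\log(N^2+1)$. So only $r\lesssim N\sqrt{\log N}$ contributes to \eqref{eq:psi}. For $S_2$, let $W$ be uniform on the union of the unit spheres. Its second-moment matrix is $N^{-2}I$, and each cap in Lemma~\ref{lem:width} has probability at most $e^{-N/8}$. For large $N$, the lemma applies with $r=\lfloor N^{3/2}/4\rfloor$ and $h=N/16$.
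\end{proof}

\subsection{Mat\'ern kernels}

\begin{proof}[Proof of Corollary~\ref{cor:matern}]
Constants in this proof depend only on $\nu$. Put $l\coloneqq\log(eN)$ and $\chi\coloneqq\min\{1,\frac12+\frac\nu d\}$. Note that $N^{-\chi}\asymp N^{-1/2}$ when $d\ge l$. By Theorem~\ref{thm:main}, it suffices to estimate $\Psi$. We use the Gaussian scale-mixture representation
\begin{equation}\label{eq:mixture}
 K(x,y)=\E\exp\left(-\frac{\nu\norm{x-y}^2}{2dU}\right),\qquad U\sim\mathrm{Gamma}(\nu,1).
\end{equation}
Here $\Prob(U\le u)\asymp u^\nu$ for $0<u\le1$, and $\Delta\asymp1$.

\smallskip\noindent\textit{Upper bound.}
Let $\eta\coloneqq\min\{\nu,1\}/2$. Since $1-e^{-z}\le z^\eta$ and $\E U^{-\eta}<\infty$, we have $\norm{\Phi(x)-\Phi(y)}\lesssim\norm{x-y}_\infty^\eta$. A grid with $\lfloor e^{h/d}\rfloor^d$ points gives
\begin{equation}\label{eq:matern-entropy}
 \omega_K(0,h)\lesssim e^{-\eta h/d}.
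\end{equation}

By \eqref{eq:mixture}, we may identify $\Phi(x)$ with the random variable $e^{i\ip\xi x}$, where $\xi\coloneqq\sqrt{\nu/(dU)}\,g$ and $g$ is an independent standard Gaussian vector. We regard complex $L^2$ as a real Hilbert space. For an integer $p\ge1$, the event $\mathcal E\coloneqq\{\norm\xi_\infty\le p/(2e)\}$ fails with probability $O(dp^{-2\nu})$.

On $\mathcal E$, each factor $e^{i\xi_jx_j}$ is within $2^{-p}$ of its Taylor polynomial of degree $p-1$. As $x$ varies, the product of these polynomials, multiplied by $\mathbf1_{\mathcal E}$, stays in a real subspace of dimension at most $p^d$. If $d2^{-p}\le1$, it approximates $\Phi(x)$ with error $O(d2^{-p}+\sqrt d\,p^{-\nu})=O(dp^{-\nu})$. If $d2^{-p}>1$, the zero vector already gives this bound. Taking $p=\lfloor r^{1/d}\rfloor$ for $r\ge1$ yields
\begin{equation}\label{eq:matern-width}
 \omega_K(r,0)\lesssim d\,(r+1)^{-\nu/d},
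\end{equation}
which is trivial for $r=0$.

A term of \eqref{eq:psi} with $r\le N$ is therefore $O(\min\{N^{-1/2},dN^{-\chi}\})$. By \eqref{eq:matern-entropy} and \eqref{eq:matern-width}, a term with $r>N$ and $h=r^2/N^2$ is
\[
 \lesssim N^{-1/2}h^{1/4}\min\{e^{-\eta h/d},\ dN^{-\nu/d}\}.
\]
If $d\ge l$, the first entry of each minimum gives $\Psi\lesssim d^{1/4}N^{-1/2}$. If $d<l$, use the second entry when $h\le l^2/\eta$. For larger $h$, use
\[
 h^{1/4}e^{-\eta h/d}\lesssim d^{1/4}e^{-\eta h/(2d)}\le d^{1/4}N^{-1/2}.
\]
Since also $\Psi\lesssim1$, we obtain $\Psi\lesssim l^{3/2}\min\{1,d^{1/4}N^{-\chi}\}$ in both cases.

\smallskip\noindent\textit{Lower bound.}
For $0<s\le1$, let $K_s$ be the kernel \eqref{eq:mixture} with $U$ conditioned on $U\le s^2$. Its features $\Phi_s(x)$ are unit vectors. The kernel $K-\Prob(U\le s^2)K_s$ is positive semidefinite, so the map $\Phi(x)\mapsto\Prob(U\le s^2)^{1/2}\Phi_s(x)$ extends to a linear contraction. Hence $\omega_K\gtrsim s^\nu\omega_{K_s}$.

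Let $x'$ be uniform on the cube and put $W\coloneqq\Phi_s(x')$. We have
\[
 0\le K_s(x,y)\le\exp\bigl(-\nu\norm{x-y}^2/(2ds^2)\bigr).
\]
The operator $\E[W\otimes W]$ has the same norm as the integral operator with kernel $K_s$. Apply the Schur test, together with the elementary bound
\[
 \sup_{x\in\R}\frac12\int_{-1}^1e^{-z(x-y)^2}\,dy=\int_0^1e^{-zy^2}\,dy\le(1+cz)^{-1/2}\qquad(z\ge0).
\]
Also, $K_s(x,x')\ge1/2$ confines $x'$ to a Euclidean ball of radius $O(s\sqrt d)$. These two observations give
\[
 \norm{\E[W\otimes W]}_\op\le\Bigl(1+\frac c{ds^2}\Bigr)^{-d/2},\qquad
 \sup_x\Prob\bigl(K_s(x,x')\ge\tfrac12\bigr)\le(Cs)^d.
\]

Let $c'>0$ be sufficiently small. If $d\ge l$, take $s^2=c'/l$. By Bernoulli's inequality, the first bound is at most $(1+c/c')^{-l/2}\le1/(16N^2)$. The second is at most $e^{-d}/2$. Lemma~\ref{lem:width} applies with $r=\lfloor N\min\{N,\sqrt d\}\rfloor$ and $h=d\ge r^2/N^2$. It gives
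\[
 \Psi\gtrsim l^{-\nu/2}\min\{1,d^{1/4}N^{-1/2}\}.
\]

If $d<l$, take $s^2=c'N^{-2/d}/d$. The two bounds are then at most $1/(16N)$ and $1/(2e)$. The lemma with $r=\lfloor N\rfloor$ and $h=1$ gives $\Psi\gtrsim l^{-\nu/2}N^{-1/2-\nu/d}$. We also have $\Psi\ge\Delta/(2N)\gtrsim1/N$ and $d^{1/4}\le l^{1/4}$.

In both cases, $\Psi\gtrsim l^{-\nu/2-1/4}\min\{1,d^{1/4}N^{-\chi}\}$.
\end{proof}

\end{document}
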